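\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LO}{\mathcal{L}_{\mathcal O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Single-agent overshoot in specified-time distributed optimization:
a fourth-root law in the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sampled-data algorithms of Zhou, Lv, Wen and Wen solve a resource allocation problem at a specified time and keep total supply equal to demand throughout. We ask how far they can drive a single agent on the way, and how this depends on the spread of the costs. For $n$ agents on an undirected graph, with costs of condition number $\kappa$, monotonicity of the total cost shows that the largest individual error grows by a factor of at most $\sqrt{\kappa n}$. We prove that the true worst-case exponent of $n$ is $\frac12-\Theta(\kappa^{-1/4})$. This holds over all smooth strongly convex costs and all admissible gains. For quadratic costs we also find the constant: as $\kappa\to\infty$, the exponent is $\frac12-(1+o(1))\kappa^{-1/4}/(\sqrt2\Lambda)$, where $\Lambda=0.6627\ldots$ is the Laplace limit. The lower bound uses graphs of bounded degree and only two kinds of agents. On directed graphs nothing is saved in the exponent: even with identical curvatures, the worst overshoot at small gain is $(\frac12+o(1))\sqrt n$.
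\end{abstract}

\section{Introduction}

In economic dispatch, a multi-agent network (MAN) divides a fixed demand among its members at least total cost. If every iterate of an algorithm meets the demand, the iterates can be sent to the generators while the computation is still running. The transient of the algorithm then becomes a physical trajectory, and its size matters along with its duration.

The classical algorithms with this property move along $-\cL\nabla f$, where $\cL$ is the Laplacian of an undirected or balanced graph and $f$ is the total cost \cite{XB,CC}. With a small gain, each new marginal cost is an average of old ones. Hence the largest individual error never exceeds $\kappa$ times its initial value, whatever the size of the network. Zhou, Lv, Wen and Wen \cite{ZLWW} introduced a different structure, which also covers unbalanced directed graphs and settles at a specified time. They write the allocation as $x(0)-\LO\xi$ and apply gradient descent to $\xi$. The allocation then moves along $-\LO\LO^T\nabla f$, up to an observer error, and along $-\cL^2\nabla f$ on an undirected graph. The averaging property is lost. In the undirected case the analysis in \cite{ZLWW} shows that $f$ decreases, which bounds the overshoot of an agent only by $\sqrt{\kappa n}$.

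The closest earlier results concern the semigroup $e^{-t\cL^2}$, which corresponds to identical quadratic curvatures and a vanishing gain. Gregorio and Mugnolo \cite{GM} showed that it contracts the maximum norm only on complete graphs, and He \cite{He} gave maximum-norm estimates and a counterexample on manifolds. The sector theorem of Liskevich and Perelmuter \cite{LP}, as well as the functional calculus of Carbonaro and Dragi\v{c}evi\'c \cite{CD}, implies that it is bounded on $\ell_p$ for $2\le p<4+2\sqrt2$, uniformly over graphs. These results are about functions of $\cL$. When the costs differ, the iteration matrix is no longer a function of $\cL$, and for nonquadratic costs the iteration is nonlinear. A Neumann-series perturbation in the manner of Meyers \cite{Meyers} improves the exponent $\frac12$ only by an amount of order $1/\kappa$. We know of no earlier result that identifies the dependence on $\kappa$.

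This paper determines that dependence and makes three contributions. First, on undirected graphs the overshoot is at most $C\kappa\,n^{1/2-c\kappa^{-1/4}}$ for all costs and gains allowed in \cite{ZLWW}. Second, the power $\kappa^{-1/4}$ is optimal, and for quadratic costs the best coefficient in front of it tends to $1/(\sqrt2\Lambda)=1.0669\ldots$. Third, on directed graphs the exponent is $\frac12$ already for $\kappa=1$, and we find the leading constant.

Section~\ref{s2} collects the tools and states the problem. Sections~\ref{s3} and~\ref{s4} treat directed and undirected MANs, the latter containing the main results. Section~\ref{s5} evaluates the bounds in two cases, and Section~\ref{s6} concludes.

\textbf{Notation}. The symbol $\|\cdot\|_p$ denotes the $\ell_p$ norm and its induced matrix norm, and $\one$ is the all-ones vector. Unsubscripted $C$ and $c$ are positive absolute constants that may change from line to line. We write
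\[
\Lambda=\max_{\theta>0}\frac{\theta}{\cosh\theta}=0.6627\ldots
\]
for the Laplace limit.

\section{Preliminaries and problem formulation}\label{s2}

\subsection{Preliminaries}

All graphs are simple and unweighted. The Laplacian of an undirected graph is $\cL$. For a directed graph, $\LO$ is defined by $(\LO^Tw)_j=\sum_{i:\,j\to i}(w_j-w_i)$. If the graph is strongly connected, the kernel of $\LO^T$ is spanned by $\one$.

A map $\Phi$ on a subset of $\mathbb R^d$ is \emph{monotone} if $\langle\Phi(U)-\Phi(U'),U-U'\rangle\ge0$ for all $U,U'$ in that subset. We use two published results.

\begin{lemma}[Minty \cite{Minty}]\label{l:minty}
A monotone map on a set whose convex hull is $\mathbb R^d$ extends to a monotone map on $\mathbb R^d$.
\end{lemma}

\begin{lemma}[Ritt condition \cite{NZ,ER}]\label{l:ritt}
If an operator $T$ on a complex Banach space satisfies $\|(\zeta-1)(\zeta-T)^{-1}\|\le K$ for all $|\zeta|>1$, then $\sup_k\|T^k\|$ is bounded in terms of $K$ alone.
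\end{lemma}

The next inequality is a form of the two-point estimate behind \cite{LP}.

\begin{lemma}\label{l:two}
For $0<\sigma<1$, $\theta\in\mathbb R$ and $a^2+b^2\le1$,
\[
\frac{\sqrt{1-\sigma^2}}{\sigma}\,|b\sinh\sigma\theta|\le\cosh\theta-a\cosh\sigma\theta .
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and $|\sinh\sigma\theta|\le\sigma|\sinh\theta|$,
\[
\sigma a\cosh\sigma\theta+\sqrt{1-\sigma^2}\,|b\sinh\sigma\theta|
\le(\sigma^2+\sinh^2\sigma\theta)^{1/2}\le\sigma\cosh\theta.\qedhere
\]
\end{proof}

For a bounded sequence $(a_k)_{k\ge0}$ put $\hat a(z)=\sum_ka_kz^k$. The symbol $\oint$ denotes the mean over a circle $|z|=r<1$. The following is an instance of a Zames--Falb multiplier \cite{ZF}, with the rearrangement proof of Willems and Brockett \cite{WB}.

\begin{lemma}\label{l:zf}
Let $(a_k)$ and $(b_k)$ be bounded real sequences, extended by zero to $k<0$, such that $(a_k-a_j)(b_k-b_j)\ge0$ for all $j,k\in\mathbb Z$. Then $\re\oint(1-z)^{1/2}\,\hat b\,\overline{\hat a}\ge0$.
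\end{lemma}
\begin{proof}
The binomial series gives $(1-z)^{1/2}=\sum_{j\ge1}p_j(1-z^j)$ with $p_j>0$ and $\sum_jp_j=1$. By Parseval's identity the integral equals $\sum_jp_j\sum_kr^{2k}a_k(b_k-b_{k-j})$. The rearrangement inequality, applied to a cyclic shift of $\{-j,\dots,N\}$, gives $\sum_{k=0}^Na_k(b_k-b_{k-j})\ge0$ for every $N$. Multiply by $(1-r^2)r^{2N}$ and sum over $N$.
\end{proof}

\subsection{Problem formulation}

The agents minimize $f(x)=\sum_if_i(x_i)$ subject to $\one^Tx=\one^Tx(0)$. We keep the hypothesis of \cite{ZLWW}.

\begin{assumption}\label{a1}
Each $f_i:\mathbb R\to\mathbb R$ satisfies $0<l_0\le f_i''\le l$.
\end{assumption}

Put $\kappa=l/l_0$ and $\nu=\kappa^{1/4}$. The minimizer $x^*$ is unique, and $\nabla f(x^*)$ is a multiple of $\one$. Both algorithms of \cite{ZLWW} hold $x(t)$ constant between sampling instants $t_k$. With $e_k=x(t_k)-x^*$ and $e_0\neq0$, the \emph{overshoot} of a run is
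\[
\sup_{k\ge0}\|e_k\|_\infty/\|e_0\|_\infty .
\]
The sequence $(e_k)$ does not depend on where the instants $t_k$ are placed. The overshoot is therefore the same for every settling time, and for the Zeno-free schedule of \cite{ZLWW}.

\begin{problem}\label{p1}
Determine how the largest overshoot on networks of at most $n$ agents grows with $n$, as a function of $\kappa$.
\end{problem}

\section{Overshoot for directed MANs}\label{s3}

On directed graphs, identical curvatures already produce the exponent $\frac12$. Let $\kappa=1$ and $S=\LO\LO^T$. As computed in \cite[Section III]{ZLWW}, the directed algorithm with gain $\beta$ obeys
\begin{equation}\label{dir}
e_{k+1}=(I-\beta lS)e_k-\beta\LO\hat\cL_0\,\varepsilon_k,\qquad
\varepsilon_{k+1}=\mathcal M\varepsilon_k-l\,\one\otimes(e_{k+1}-e_k).
\end{equation}
Here $\varepsilon_k$ is the observer error, the matrices $\hat\cL_0$ and $\mathcal M$ depend only on the graph, and $\mathcal M$ is Schur. Every sufficiently small $\beta>0$ is admissible.

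\begin{theorem}\label{t:dir}
Let $\kappa=1$ and let the graph be strongly connected. The overshoot of \eqref{dir} has a limit as $\beta\to0$. The supremum of this limit over all instances with at most $n$ agents lies between $(\frac12-o(1))\sqrt n$ and $\frac12(1+\sqrt n)$.
\end{theorem}
\begin{proof}
Let $\Sigma_e$ and $\Sigma_\varepsilon$ be the sums of $\|e_k\|_2$ and $\|\varepsilon_k\|_2$ up to any finite time. The matrix $\mathcal M$ is Schur, and $S$ is positive definite on $\one^\perp$, which contains $e_k$ and the range of $\LO$. So, for small $\beta$ and a constant $K$ depending only on the instance,
\[
\Sigma_\varepsilon\le K(1+\beta\Sigma_e+\beta\Sigma_\varepsilon),\qquad
\beta\Sigma_e\le K(1+\beta\Sigma_\varepsilon).
\]
Thus $\Sigma_\varepsilon$ stays bounded, and $e_k-(I-\beta lS)^ke_0=O(\beta)$ uniformly in $k$. The overshoot therefore tends to $\sup_{t\geq0}\|e^{-tS}e_0\|_\infty/\|e_0\|_\infty$. The upper bound follows from $\|e^{-tS}-\frac12I\|_2\le\frac12$.

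For the lower bound, take agents $a,b$ and two groups $V_1,V_2$ indexed by $\mathbb Z/N$. Put $m=\lfloor\sqrt{N/2}\rfloor$. Agent $a$ sends to $b$, and $b$ sends to all of $V_2$. Agent $j$ of $V_2$ sends to agent $j$ of $V_1$. Agent $j$ of $V_1$ sends to $a$ and to agents $j+1,\dots,j+m$ of $V_2$. This graph is strongly connected.

By cyclic symmetry, $S$ preserves the three-dimensional space of vectors $w\perp\one$ with constant values $w_1,w_2$ on $V_1,V_2$. On this space use the coordinates $(w_a,w_b,y)$, where $y=\sqrt{N/2}\,(w_1-w_2)$. They are asymptotically orthonormal, and $w_1,w_2=O(N^{-1/2})\|w\|_2$. Moreover,
\[
w^TSw=(w_a-w_b)^2+2y^2+N^2(w_b-w_2)^2+N\big(w_1-w_a+m(w_1-w_2)\big)^2 .
\]
Some unit vector annihilates the last two terms. These terms are always at least $N\big(w_b^2+(y-w_a)^2-o(1)\|w\|_2^2\big)$ in total. Hence one eigenvalue is $O(1)$, with eigenvector tending to $(1,0,1)/\sqrt2$, and the other two are at least $(1-o(1))N$.

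Let $e_0$ equal $1$ on $V_1$, $-1$ on $V_2$ and $0$ elsewhere. Its coordinates are $(0,0,\sqrt{2N})$. At $t=N^{-1/2}$ we get $(e^{-tS}e_0)_a=(\frac12+o(1))\sqrt{2N}$.
\end{proof}

\section{Overshoot for undirected MANs}\label{s4}

On a connected undirected graph, the reduced-order algorithm of \cite{ZLWW} is
\begin{equation}\label{alg}
x(t_{k+1})=x(t_k)-\beta\cL^2\nabla f(x(t_k)),\qquad 0<\beta\le1/(l\|\cL\|_2^2).
\end{equation}
Let $P(n,\kappa)$ be the supremum of its overshoot over all such graphs with at most $n$ agents, all costs satisfying Assumption~\ref{a1}, all initial states and all gains in \eqref{alg}. Let $P_{\rm q}(n,\kappa)$ be the same supremum over quadratic costs.

Put $L=\sqrt{\beta l}\,\cL$ and $u_k=(\nabla f(x(t_k))-\nabla f(x^*))/l$. Then
\begin{equation}\label{norm}
e_{k+1}=e_k-L^2u_k,\qquad u_{k,i}=\varphi_i(e_{k,i}),\qquad 0\preceq L\preceq I,
\end{equation}
where $\varphi_i(0)=0$ and $1/\kappa\le\varphi_i'\le1$.

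\subsection{General costs}

We start with a discrete version of the usual time regularity of convex gradient flows.

\begin{lemma}\label{l:time}
Under \eqref{norm}, $\|e_k\|_2\le\sqrt\kappa\,\|e_0\|_2$ and $\sum_{j\ge k}\|u_{j+1}-u_j\|_2^2\le\|e_0\|_2^2/(k+1)$.
\end{lemma}
\begin{proof}
The function $F(e)=\sum_i\int_0^{e_i}\varphi_i$ lies between $\|e\|_2^2/(2\kappa)$ and $\|e\|_2^2/2$. With $a_k=\|Lu_k\|_2^2$ we have $F(e_{k+1})\le F(e_k)-a_k/2$. This gives the first claim and $\sum_ka_k\le\|e_0\|_2^2$. For $w=u_{k+1}-u_k$,
\[
a_{k+1}-a_k=-2w^T(e_{k+1}-e_k)+\|Lw\|_2^2\le-\|w\|_2^2 .
\]
So $(a_k)$ is nonincreasing, and the sum in question is at most $a_k\le\|e_0\|_2^2/(k+1)$.
\end{proof}

To isolate one agent $o$ we conjugate $L$ by a weight, as in Davies' method \cite{Davies}. Our weight is a small power of a Green function. For $0<\lambda\le1$ let $g=\lambda(\lambda I+L)^{-1}\delta_o$, where $\delta_o$ is the unit vector at $o$. This is a positive probability vector. For $0<\sigma\le1/20$ and $y,y'\in\mathbb C^n$ define
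\[
(y,y')=\sum_ig_i^\sigma y_i\overline{y_i'},\qquad
\|y\|^2=(y,y),\qquad
[y]^2=\re(Ly,y)+\tfrac\lambda2\|y\|^2 .
\]
In this subsection, a norm without subscript is this weighted norm.

\begin{lemma}\label{l:weight}
For all $y,y'\in\mathbb C^n$:
\begin{itemize}
\item[(a)] $\|y\|^2\le n^{1-\sigma}\|y\|_\infty^2$ and $\|Ly\|^2\le\frac76\|y\|^2$;
\item[(b)] $[y]^2\ge\frac\lambda2|y_o|^2$;
\item[(c)] $|(Ly,y')-(y,Ly')|\le3\sigma[y][y']$.
\end{itemize}
\end{lemma}
\begin{proof}
Concavity gives $\sum_ig_i^\sigma\le n^{1-\sigma}$. The matrix $I-L$ is symmetric and stochastic, and $(I-L)g\le2g$. By Jensen's inequality it has norm at most $\sqrt2$ for the weight $g$, so $L$ has norm at most $3$ for that weight. The three-lines theorem, applied to $\diag(g)^{z/2}L\diag(g)^{-z/2}$, gives $\|Ly\|\le3^\sigma\|y\|$. Since $9^{1/20}<7/6$, part (a) follows.

For $i\ne j$ put $w_{ij}=-L_{ij}$ and $\theta_{ij}=\frac12\ln(g_i/g_j)$, and let $\eta_i=g_i^{\sigma/2}y_i$. Divide row $i$ of $(\lambda I+L)g=\lambda\delta_o$ by $g_i$ and average with $L_{ii}=\sum_{j\ne i}w_{ij}$. This yields
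\[
L_{ii}+\frac\lambda2=\sum_{j\ne i}w_{ij}e^{-\theta_{ij}}\cosh\theta_{ij}+\frac{\lambda}{2g_o}(\delta_o)_i .
\]
Also $(Ly,y)=\sum_iL_{ii}|\eta_i|^2-\sum_{i\ne j}w_{ij}e^{\sigma\theta_{ij}}\eta_j\bar\eta_i$. Using $e^{-\theta}|\eta_i|^2+e^{\theta}|\eta_j|^2\ge2|\eta_i\eta_j|$ and $g_o\le1$, we obtain
\begin{align*}
[y]^2&\ge\frac\lambda2|y_o|^2+2\sum_{i<j}w_{ij}\big(|\eta_i\eta_j|\cosh\theta_{ij}-\re(\eta_j\bar\eta_i)\cosh\sigma\theta_{ij}\big),\\
\im(Ly,y)&=-2\sum_{i<j}w_{ij}\im(\eta_j\bar\eta_i)\sinh\sigma\theta_{ij}.
\end{align*}
Lemma~\ref{l:two} now gives (b) and $|\im(Ly,y)|\le\sigma(1-\sigma^2)^{-1/2}[y]^2$. The form $\frac1{2\mathrm i}\big((Ly,y')-(y,Ly')\big)$ is Hermitian and equals $\im(Ly,y)$ when $y'=y$. Polarization gives (c).
\end{proof}

\begin{theorem}\label{t:gen}
There are absolute constants $C,c>0$ such that, for all $n$ and all $\kappa\ge1$,
\[
P(n,\kappa)\le C\kappa\,n^{\frac12-c\kappa^{-1/4}} .
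\]
\end{theorem}
\begin{proof}
By scaling assume $\|e_0\|_\infty=1$. Fix an agent $o$ and a time $k$. Take $\lambda=(k+2)^{-1/2}$ and $r=1-\lambda^2\ge\frac12$. On $|z|=r$ put $s=1-z$ and $\alpha=\re s^{1/2}$. Then $\lambda^2\le|s|\le2$ and $\alpha\ge|s|^{1/2}/\sqrt2$. With $\hat v=L\hat u$, the iteration \eqref{norm} reads
\begin{equation}\label{gf}
s\hat e=e_0-zL\hat v .
\end{equation}
Define
\[
E^2=\oint\Big(|s|^{1/2}\big(\|\hat u\|^2+\kappa^{-1}\|\hat e\|^2\big)+|s|^{-1/2}\|\hat v\|^2\Big),\qquad
E_0^2=\oint|s|^{-3/2}\|e_0\|^2\le\frac{Cn^{1-\sigma}}{\lambda}.
\]
The number $E$ is finite by Lemma~\ref{l:time}. We show that $E\le CE_0$ when $\sigma$ is a small multiple of $\kappa^{-1/4}$.

At each agent, apply Lemma~\ref{l:zf} with $(a,b)=(u,\,e-u)$ and with $(a,b)=(u-e/\kappa,\,e)$. Summing with the weights $g_i^\sigma$ gives
\begin{equation}\label{Z}
Z:=\re\oint s^{1/2}(\hat e,\hat u)\ \ge\ \max\Big\{\oint\alpha\|\hat u\|^2,\ \frac1\kappa\oint\alpha\|\hat e\|^2\Big\}.
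\end{equation}
On the other hand, Lemma~\ref{l:weight}(c) shows that $(L\hat v,\hat u)$ differs from $\|\hat v\|^2$ by at most $3\sigma[\hat u][\hat v]$. So \eqref{gf} gives
\[
Z\le-\oint\re(zs^{-1/2})\|\hat v\|^2+\oint|s|^{-1/2}\big(\|e_0\|\|\hat u\|+3\sigma[\hat u][\hat v]\big).
\]
Since $|s|\le2$,
\[
-\re(zs^{-1/2})=\alpha\Big(1-\frac1{|s|}\Big)\le\frac34\alpha-\frac{\alpha}{2|s|}.
\]
By Lemma~\ref{l:weight}(a) and \eqref{Z}, $\frac34\oint\alpha\|\hat v\|^2\le\frac78Z$. We absorb this term and use \eqref{Z} and Cauchy--Schwarz to get
\begin{equation}\label{E}
E^2\le CEE_0+C\sigma\Big(\oint[\hat u]^2\Big)^{1/2}\Big(\oint|s|^{-1}[\hat v]^2\Big)^{1/2}.
\end{equation}
From $\lambda\le|s|^{1/2}$, $r\ge\frac12$ and \eqref{gf},
\[
[\hat u]^2\le\|\hat v\|\|\hat u\|+|s|^{1/2}\|\hat u\|^2,\qquad
[\hat v]^2\le2\big(|s|\|\hat e\|+\|e_0\|\big)\|\hat v\|+|s|^{1/2}\|\hat v\|^2 .
\]
Therefore
\begin{equation}\label{uv}
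\oint[\hat u]^2\le CE^2,\qquad\oint|s|^{-1}[\hat v]^2\le C\big(\sqrt\kappa\,E^2+E_0^2\big).
\end{equation}
Substitution into \eqref{E} yields $E^2\le CEE_0+C\sigma\kappa^{1/4}E^2$. Choose $\sigma=c\kappa^{-1/4}$ with $c$ small. Then $E\le CE_0$.

Lemma~\ref{l:weight}(b) and \eqref{uv} give $\lambda\oint|\hat u_o|^2\le Cn^{1-\sigma}/\lambda$. Since $r^{2k}\ge e^{-2}$, Parseval's identity implies
\[
\sum_{j=0}^ku_{j,o}^2\le C(k+2)\,n^{1-\sigma}.
\]
In particular $u_{j,o}^2\le Cn^{1-\sigma}$ for some $j\in[k/2,k]$. By Cauchy--Schwarz and Lemma~\ref{l:time},
\[
u_{k,o}^2-u_{j,o}^2=\sum_{i=j}^{k-1}(u_{i+1,o}+u_{i,o})(u_{i+1,o}-u_{i,o})
\le C\sqrt{(k+2)n^{1-\sigma}}\sqrt{\frac n{j+1}}\le Cn^{1-\sigma/2}.
\]
Hence $|e_{k,o}|\le\kappa|u_{k,o}|\le C\kappa\,n^{1/2-\sigma/4}$.
\end{proof}

\begin{remark}
The fourth root comes from \eqref{E} and \eqref{uv}. The weight destroys the symmetry of $L$, and the resulting error is the geometric mean of two Dirichlet energies. The spread of the costs affects only one of them, and only by a factor $\sqrt\kappa$.
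\end{remark}

\subsection{The sharp constant for quadratic costs}

For quadratic costs, \eqref{norm} becomes $e_{k+1}=Te_k$ with $T=I-L^2H$, where $H$ is diagonal with entries in $[1/\kappa,1]$. We will write the resolvent equation of $T$ as a Laplace equation for a pair of unknowns and test it against a monotone map.

Give $\mathbb C^2$ the real inner product $\langle U,U'\rangle=\re(u\bar u'+v\bar v')$, where $U=(u,v)$. The map $J(u,v)=(-v,u)$ is a skew isometry. We call $\{v=0\}$ and $\{u=0\}$ the \emph{axes}. For $0<\sigma<1$ put
\[
p=\frac2{1-\sigma},\qquad\tau=\max_{\theta\ge0}\frac{\sinh\sigma\theta}{\cosh\theta}.
\]
Then $\tau\le\sigma$, and $\tau/\sigma\to\Lambda$ as $\sigma\to0$.

\begin{lemma}\label{l:phi}
For $\sigma\le\frac12$ there is a monotone map $\Phi(U)=|U|^{p-2}(JU+W(U))$ on $\mathbb C^2$ such that, for every $0<\delta\le1$,
\[
|W_1(U)|\le(1+7\delta)\tau|u|+\frac{C\sigma}\delta|v|,\qquad
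|W_2(U)|\le(1+7\delta)\tau|v|+\frac{C\sigma}\delta|u| .
\]
\end{lemma}
\begin{proof}
On the axes set $\Phi(U)=|U|^{p-2}(JU+\tau U)$. For two points on the same axis, $J$ contributes nothing to $\langle\Phi(U)-\Phi(U'),U-U'\rangle$, and $|U|^{p-2}U$ is monotone. For nonzero points on different axes, rescale so that $|U|=e^{\theta/p}$ and $|U'|=e^{-\theta/p}$. Then
\[
\langle\Phi(U)-\Phi(U'),U-U'\rangle=2\tau\cosh\theta-2\langle JU,U'\rangle\sinh\sigma\theta\ge0 .
\]
So $\Phi$ is monotone on the axes. Extend it to $\mathbb C^2$ by Lemma~\ref{l:minty}.

To estimate $W(U)$ we compare $U$ only with points $U'$ on the axes, where $\Phi$ is homogeneous. We may therefore assume $|U|=1$. As $J$ is skew, monotonicity gives
\begin{equation}\label{cmp}
\langle W(U),U'-U\rangle\le\langle\Phi(U')-JU',U'-U\rangle .
\end{equation}
For such $U'$ with $|U'|\le2$ we have $|\Phi(U')-JU'|\le C\sigma$. First take $U'$ of length $2$ in the direction of the larger component of $W(U)$. Then \eqref{cmp} gives $(\sqrt2-1)|W(U)|\le C\sigma$. Next, if $W_1\neq0$, take $U'=(u+\delta W_1/|W_1|,\,0)$. Then \eqref{cmp} gives
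\[
\delta|W_1|\le\delta\tau(1+\delta)^{p-1}+C\sigma|v| .
\]
Since $(1+\delta)^{p-1}\le1+7\delta$ and $1\le|u|+|v|$, the bound on $W_1$ follows. The bound on $W_2$ is symmetric.
\end{proof}

\begin{theorem}\label{t:up}
For every $0<\epsilon<1$ and all sufficiently large $\kappa$, there is $C_{\kappa,\epsilon}$ such that, for all $n$,
\[
P_{\rm q}(n,\kappa)\le C_{\kappa,\epsilon}\,n^{\frac12-\frac{1-\epsilon}{\sqrt2\Lambda}\kappa^{-1/4}} .
\]
\end{theorem}
\begin{proof}
Take $\sigma=(1-\epsilon)\sqrt2/(\Lambda\nu)$, so that the exponent in the statement is $1/p$. We have $\|T^k\|_\infty\le n^{1/p}\|T^k\|_p$. By Lemma~\ref{l:ritt}, it suffices to prove
\begin{equation}\label{res}
\|s(s+L^2H)^{-1}\|_p\le C_{\kappa,\epsilon}\qquad\text{whenever }|1+s|>1 .
\end{equation}
Fix $\delta\in(0,1)$, depending only on $\epsilon$, with $(1+7\delta)(1-\epsilon)<\sqrt{1-\delta/2}$.

\emph{Case $|s|\le\delta$.} Here $\re s\ge-|s|^2/2$. So $s=|s|\omega^2$ with $|\omega|=1$ and $\re\omega\ge\sqrt{(1-\delta/2)/2}$. Suppose $(s+L^2H)y=sh$, and put
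\[
L'=\frac{L}{\nu|s|^{1/2}},\qquad u=Hy,\qquad v=\bar\omega L'u,\qquad m_i=\frac1{\nu^2H_{ii}}\in[\nu^{-2},\nu^2].
\]
The pairs $U_i=(u_i,v_i)$ satisfy
\begin{equation}\label{sys}
(L'U)_i=\omega\,(v_i,\,-m_iu_i)+(0,\ \omega\nu^{-2}h_i).
\end{equation}
At a single agent let $Q=|v|^2+m|u|^2\ge\nu^{-2}|U|^2$. Then $\langle JU,\omega(v,-mu)\rangle=-Q\re\omega$ and $(1+m)|u||v|\le\frac12(\nu+\nu^{-1})Q$. By Lemma~\ref{l:phi},
\[
\langle JU+W(U),\,\omega(v,-mu)\rangle\le-\Big(\re\omega-(1+7\delta)\,\tau\,\frac{\nu+\nu^{-1}}2-\frac{C\sigma}\delta\Big)Q .
\]
As $\kappa\to\infty$, the two subtracted terms together tend to $(1+7\delta)(1-\epsilon)/\sqrt2$. So the bracket is at least some $c_\epsilon>0$ for large $\kappa$. Summation by parts and monotonicity give
\[
0\le\sum_{i<j}|L'_{ij}|\langle\Phi(U_i)-\Phi(U_j),U_i-U_j\rangle
=\sum_i\langle\Phi(U_i),(L'U)_i\rangle
\le\nu^{-2}\sum_i\big(-c_\epsilon|U_i|^p+C|U_i|^{p-1}|h_i|\big).
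\]
By H\"older's inequality, $\|y\|_p\le\kappa\|u\|_p\le C\kappa c_\epsilon^{-1}\|h\|_p$. This is \eqref{res}.

\emph{Case $|s|>\delta$.} Let $\psi(t)=t^j(1-t)$ and $G=LH^{1/2}$. Then $\psi(T)=L(I-GG^T)^jGH^{1/2}$, so
\[
\|\psi(T)\|_2\le\max_{0\le t\le1}(1-t)^j\sqrt t\le j^{-1/2}.
\]
Since $\|L\|_1=\|L\|_\infty\le2$, we also have $\|T\|_p\le5$ and $\|\psi(T)\|_\infty\le4\cdot5^j$. Fix $j\ge16/\delta^2$. By the Riesz--Thorin theorem, $\|\psi(T)\|_p\le\delta/2$ once $\sigma$ is small in terms of $\delta$, hence for large $\kappa$.

For $\zeta=1+s$ we have $|\psi(\zeta)|\ge\delta$. Thus $\psi(\zeta)-\psi(T)$ has an inverse of $\ell_p$ norm at most $2/\delta$. This matrix is $\zeta-T$ times a fixed polynomial in $\zeta$ and $T$, which proves \eqref{res} for $|\zeta|\le10$. For $|\zeta|>10$, use the Neumann series.
\end{proof}

In the small-gain limit, a simpler test map gives an explicit bound for every $\kappa$.

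\begin{corollary}\label{c:expl}
Let $H$ be diagonal with entries in $[1/\kappa,1]$, and let
\[
\gamma>\frac12-\frac1{\sqrt2\,(\kappa^{1/4}+\kappa^{-1/4})}.
\]
Then $\sup_{t\ge0}\|e^{-t\cL^2H}\|_\infty\le C_{\kappa,\gamma}\,n^\gamma$ on every undirected graph with $n$ agents.
\end{corollary}
\begin{proof}
We may assume $\gamma<\frac12$. Put $\sigma=1-2\gamma$ and $\tau'=\sigma/\sqrt{1-\sigma^2}$. The map $|U|^{p-2}(JU+\tau'U)$ is monotone on all of $\mathbb C^2$. To see this, normalize $|U||U'|=1$ as in Lemma~\ref{l:phi} and apply Lemma~\ref{l:two} with $a=\langle U,U'\rangle$ and $b=\langle JU,U'\rangle$.

For $\re s>0$, system \eqref{sys} holds with $\re\omega\ge1/\sqrt2$, and
\[
\langle U,\omega(v,-mu)\rangle\le|1-m\omega^2|\,|u||v|\le\tfrac12\sqrt{\nu^2+\nu^{-2}}\;Q .
\]
The hypothesis on $\gamma$ says that $\frac12\tau'\sqrt{\nu^2+\nu^{-2}}<1/\sqrt2$. The argument of the first case above therefore bounds $\|s(s+L^2H)^{-1}\|_p$ on the whole right half-plane. By the standard resolvent criterion for bounded analytic semigroups, $e^{-tL^2H}$ is bounded on $\ell_p$ in terms of $\kappa$ and $\gamma$ alone. Finally, $1/p=\gamma$.
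\end{proof}

\subsection{Networks that attain the bound}

\begin{theorem}\label{t:low}
As $\kappa\to\infty$,
\[
\liminf_{n\to\infty}\frac{\ln P_{\rm q}(n,\kappa)}{\ln n}\ge\frac12-\frac{\kappa^{-1/4}}{\sqrt2\Lambda}-O(\kappa^{-3/4}).
\]
The bound holds for every choice of admissible gains, on graphs whose degrees are bounded in terms of $\kappa$, with every curvature equal to $l_0$ or $l$.
\end{theorem}
\begin{proof}
We construct a decaying solution of the homogeneous form of \eqref{sys} on an infinite graph and then truncate it. Let $\theta$ maximize $\theta/\cosh\theta$, and put $q=e^{2\theta}$ and $\omega=e^{\mathrm i(\pi/4-\nu^{-2})}$. Let $m_j=\nu^{-2}$ for even $j$ and $m_j=\nu^2$ for odd $j$.

\emph{Step 1: an ideal profile.} Consider layers $j=0,1,\dots$ of $N_j$ agents, with layers $j$ and $j+1$ joined by a biregular bipartite graph of $M_j$ edges. Set $M_{-1}=0$. For $U=(u,v)$ constant on layers and $d>0$, the system $\cL U=d\omega(v,-mu)$ reads
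\begin{equation}\label{rad}
\frac{M_{j-1}(U_j-U_{j-1})+M_j(U_j-U_{j+1})}{dN_j}=\omega\,(v_j,-m_ju_j).
\end{equation}
Ignore integrality for now, and take
\begin{equation}\label{ideal}
N_j=Nq^jm_j^{-1/2},\qquad M_j=Mq^j,\qquad d=\frac{M(1+q)}{Nq}.
\end{equation}
Conjugation by $J$ exchanges the two kinds of layers. With $U_j=J^jY_j$, equation \eqref{rad} for $j\ge1$ becomes
\[
J\,\frac{qY_{j+1}-Y_{j-1}}{1+q}=(I-B)Y_j,\qquad
B=\omega\begin{pmatrix}0&\nu\\-\nu^{-1}&0\end{pmatrix}.
\]
So $X_j=(Y_j,Y_{j+1})\in\mathbb C^4$ satisfies $X_j=AX_{j-1}$ with a constant matrix $A$. Its characteristic polynomial is proportional to $\prod_{i=1,2}\big(q\zeta^2-(1+q)\mu_i\zeta-1\big)$, where $\mu_1,\mu_2$ are the roots of
\begin{equation}\label{mu}
\det(I-B-\mu J)=\mu^2-\omega(\nu+\nu^{-1})\mu+1+\omega^2=0 .
\end{equation}
The smaller root is $\mu_1=2\re\omega/\nu+O(\nu^{-3})=\sqrt2/\nu+O(\nu^{-3})$. It gives the eigenvalues $e^{-\theta+\chi}$ and $-e^{-\theta-\chi}$, where
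\[
\sinh\chi=\mu_1\cosh\theta,\qquad\chi=\frac{\sqrt2\cosh\theta}\nu+O(\nu^{-3}).
\]
The other two eigenvalues have product $-e^{-2\theta}$, so one of them has modulus at most $e^{-\theta}$. For large $\nu$, at least three eigenvalues therefore have modulus at most $e^{-\theta+\re\chi}$. Fix $\rho<1$ larger than this number and different from the modulus of every eigenvalue.

\emph{Step 2: a simple graph.} Let $K$ be a large integer and $N=K\nu$. Round each $N_j$ in \eqref{ideal} down to a number $t_j2^{n_j}$ with integers $K\le t_j<2K$ and $n_j\ge0$. Then $\operatorname{lcm}(N_j,N_{j+1})\le2K\max(N_j,N_{j+1})$, which is at most a fixed multiple of $q^j$. Take $M$ large and round $M_j$ to a multiple of this least common multiple. All relative errors are then at most $1/K$, uniformly in $j$.

The degrees $M_j/N_j$ and $M_j/N_{j+1}$ are now bounded positive integers. Multiply all $N_j$ and $M_j$ by one integer exceeding these degrees. This leaves \eqref{rad} unchanged, and simple biregular graphs with these parameters exist. On the resulting graph, \eqref{rad} for $j\geq1$ becomes $X_j=A_jX_{j-1}$, where $\sup_j\|A_j-A\|_2\to0$ as $K\to\infty$.

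\emph{Step 3: a decaying solution.} Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus below $\rho$. Its rank is at least three. For $\xi$ in its range, consider the Lyapunov--Perron equation
\[
X_j=A^j\xi+\sum_{i=1}^jA^{j-i}\Pi(A_i-A)X_{i-1}-\sum_{i>j}A^{j-i}(I-\Pi)(A_i-A)X_{i-1}.
\]
For large $K$ the right side is a contraction in the norm $\sup_j\rho^{-j}|X_j|$. Its fixed point is linear in $\xi$ and satisfies $X_j=A_jX_{j-1}$ and $\Pi X_0=\xi$. So the initial values $X_0$ with $X_j=O(\rho^j)$ form a subspace of $\mathbb C^4$ of dimension at least three.

Equation \eqref{rad} at $j=0$ imposes two linear conditions. Hence there is a nonzero solution on the whole graph with $|U_j|=O(\rho^j)$. Its component $u$ is nonzero, since $\cL u=d\omega v$, and it satisfies $\cL^2u=-d^2\omega^2mu$.

\emph{Step 4: truncation.} Keep layers $0,\dots,R$ and take one connected component, with Laplacian $\cL_R$. It meets every layer and has $O(q^R)$ agents. Implied constants in this step do not depend on $R$ or $\beta$. Give an agent in layer $j$ the cost $\frac12l_0\nu^2m_j^{-1}x_i^2$, whose curvature is $l$ or $l_0$. Let $D$ be the Hessian of $f$, and put
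\[
T=I-\beta\cL_R^2D,\qquad y=D^{-1}u,\qquad s=l_0\nu^2d^2\omega^2,\qquad h=(s+\cL_R^2D)y .
\]
Then $\re s>0$, and $h$ vanishes outside the last two layers. So $\|h\|_\infty=O(\rho^R)$, while $\|y\|_\infty$ is bounded below for large $R$. For every admissible $\beta$,
\[
y=\beta\sum_{k\ge0}(1+\beta s)^{-k-1}T^kh,\qquad\beta\sum_{k\ge0}|1+\beta s|^{-k-1}\le\frac1{\re s}.
\]
Thus $\sup_k\|T^k\|_\infty=\Omega(\rho^{-R})$.

It remains to make the initial error feasible. Any real $w$ with $\|w\|_\infty=1$ is the sum of a vector $e_0\perp\one$ and a multiple of $D^{-1}\one$. The latter is fixed by $T$ and has maximum norm at most $\kappa$. So some initial state $x(0)=e_0$, for which $x^*=0$, has overshoot $\Omega(\rho^{-R})$.

Since $P_{\rm q}$ is nondecreasing in $n$, the lower limit in the theorem is at least $\ln(1/\rho)/\ln q$. Taking $\rho$ close to $e^{-\theta+\re\chi}$ brings this arbitrarily close to
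\begin{equation}\label{lowexp}
\frac12-\frac{\re\chi}{2\theta}=\frac12-\frac1{\sqrt2\Lambda\nu}+O(\nu^{-3}).\qedhere
\end{equation}
\end{proof}

Theorems~\ref{t:gen}--\ref{t:low} and the inequality $P_{\rm q}\le P$ give the following answer to Problem~\ref{p1}.

\begin{corollary}
As $\kappa\to\infty$, the upper and lower limits in $n$ of $\ln P(n,\kappa)/\ln n$ are both $\frac12-\Theta(\kappa^{-1/4})$. Those of $\ln P_{\rm q}(n,\kappa)/\ln n$ are both
\[
\frac12-\Big(\frac1{\sqrt2\Lambda}+o(1)\Big)\kappa^{-1/4}.
\]
\end{corollary}

\begin{remark}
The Laplace limit enters both bounds through one optimization. In Lemma~\ref{l:phi}, $\theta$ measures the drop in amplitude along an edge joining the two axes. In Theorem~\ref{t:low}, it measures the drop between consecutive layers. In the extremal networks the number of edges grows by a factor $e^{2\theta}\approx11.02$ per layer, and the agents with flat costs have about $\sqrt\kappa$ times the degree of those with steep costs.
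\end{remark}

\section{Numerical illustration}\label{s5}

The values below are evaluations of the formulas above, not simulations. The dispatch example of \cite{ZLWW} uses quadratic coefficients $0.096$, $0.072$ and $0.105$, so $\kappa\approx1.458$. By Corollary~\ref{c:expl}, the small-gain overshoot on any undirected network of such generators is $O(n^{0.149})$. By Theorem~\ref{t:dir}, a directed network containing only one of these types can reach about $\sqrt n/2$.

For $\kappa=10^4$, equation \eqref{mu} with $\omega\to e^{\mathrm i\pi/4}$ gives $\mu_1\approx0.1414-0.0014\,\mathrm i$, and the left side of \eqref{lowexp} exceeds $0.394$. Corollary~\ref{c:expl} allows the exponent $0.431$. The worst small-gain exponent for quadratic costs on undirected graphs lies between these two values.

\section{Conclusion}\label{s6}

The specified-time algorithms of \cite{ZLWW} conserve total supply, but they can concentrate the error on one agent. On undirected networks the worst amplification has exponent $\frac12-\Theta(\kappa^{-1/4})$ in the number of agents, with asymptotic coefficient $1/(\sqrt2\Lambda)$ for quadratic costs. On directed networks the exponent $\frac12$ is reached with identical curvatures. We have not determined the exact undirected exponent at a fixed $\kappa>1$, nor whether nonquadratic costs change the coefficient of $\kappa^{-1/4}$.

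\end{document}
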